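# Adversarial Training is Operator Norm Regularization Only Because Activation Patterns Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is known to coincide with data-dependent $(p,q)$ operator norm regularization as long as no attack changes the activation pattern of the network. We determine what the two methods learn without this assumption, for infinitely wide deep ReLU networks in the kernel regime. As the attack radius shrinks, adversarial training converges to the minimizer of the operator norm regularized risk. Backpropagating the operator norm itself solves a different problem, which we identify. On classification tasks with uniform inputs it converges to the same function as unregularized training, for every regularization strength and every $(p,q)$. The robust accuracies of the two methods can consequently be almost 100% and 0%.

## 1 Introduction

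Adversarial training (AT) penalizes the largest change in the output that a small change of the input can cause. To first order, this change is an operator norm of the Jacobian. Roth, Kilcher and Hofmann [1] turned this observation into a theorem: if the attack ball lies inside one linear region of a ReLU network, then AT with a loss on the logits is data-dependent operator norm regularization (ONR). They left open what happens when activation patterns change, as they do in wide networks.

Comparing the values of the two objectives does not settle this. Their values can be close while their updates differ, because backpropagation through the Jacobian treats the activation boundaries as fixed. We therefore compare the trained networks. Our contributions are the following.

- We derive the infinite-width limit of Jacobian-regularized training for deep ReLU networks. The loss acts through the neural tangent kernel, but the regularizer acts through the much smoother Gaussian process kernel.
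- We prove that AT reaches the minimizer of the operator norm regularized risk. For uniform inputs, ONR instead minimizes an objective whose fitting term is a Sobolev norm. On classification labels, it then has no effect on the learned function.
- We derive a maximal gap in robust accuracy between the two methods. For general input densities, we show that no regularization strength brings the penalty below the total variation of the labels.

The equivalence in [1] thus holds in a regime where neither method smooths a wide classifier. The regularizing effect of AT comes from the activation changes that their hypothesis excludes.

## 2 Related Work

Backpropagating a Jacobian penalty goes back to Drucker and Le Cun [2]. Its first-order relation to AT is discussed in [3], and Finlay and Oberman [4] replace it by finite differences to save computation. Rodríguez-Muñoz et al. [5] found that exchanging ReLU for a smooth activation improves the robust accuracy of gradient regularization by about 23 points, and that of AT by about one. Our results offer a mechanism for this asymmetry.

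It is known that automatic differentiation omits the contribution of moving ReLU boundaries. This has been analyzed for neural PDE solvers [6, 7], and a related effect occurs for penalties on weight gradients [8]. Our subject is the function to which the biased dynamics converge.

The closest infinite-width result is due to Kim and Yang [9]. They assume smooth activations and find that the penalty acts through derivatives of the neural tangent kernel [10]. We show that this fails for ReLU networks.

Convergence of AT in the kernel regime has been studied through convexity in [11]. Its small-radius limit is related to total variation in [12], and Lunk et al. [13] prove such a limit for global minimizers over two-layer networks with weight decay. Part (A) of our main theorem combines these two ideas. The main new ingredients are Lemma 1 and part (B).

## 3 Background

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^n$, $n\ge3$, with uniform probability measure $\mu$. The spaces $L^2$ and $H^1$ refer to $\mu$, and $C$ is the space of continuous functions on $\mathbb S$. The letter $C$ also denotes constants. Inputs have a positive Lipschitz density $\rho$, and $\mathbf E$ is the expectation over inputs. The target is $y\in L^2(\mathbb S;\mathbb R^d)$.

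We call $y$ *piecewise constant* if it is bounded and locally constant outside a closed null set. One-hot labels with negligible class boundaries are the main example.

Inputs are normalized before entering the network, so we extend all functions by $f(x)=f(x/|x|)$. The Jacobian $\nabla f(x)\in\mathbb R^{d\times n}$ then has rows tangent to $\mathbb S$. For $p,q\in[1,\infty]$, with $q^*$ conjugate to $q$, put
$$\|J\|_{p,q}=\max\{u^\top Jv:\ \|u\|_{q^*}\le1,\ \|v\|_p\le1\},\qquad R(f)=\mathbf E\|\nabla f(x)\|_{p,q}.$$
We extend $R$ from smooth functions to $L^2$ as its lower semicontinuous envelope. It equals the weighted total variation $\int\rho\,\|dDf/d|Df|\|_{p,q}\,d|Df|$ if $f$ has bounded variation, and is infinite otherwise [14].

**Network.** With $\phi(t)=\max(t,0)$, let
$$z^{(1)}=W^1x,\qquad z^{(l+1)}=\sqrt{2/m_l}\;W^{l+1}\phi(z^{(l)}),\quad l=1,\dots,L.$$
The weights $\theta$ start as independent standard Gaussians and are all trained. The predictor $f$ is $z^{(L+1)}$ minus its value at initialization. We assume $L\ge2$ unless stated otherwise.

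**Training methods.** *Standard training* is gradient descent on $\frac12\mathbf E|f-y|^2$ with step size $\eta$. The two robust methods add the following terms to the gradient:
$$\text{ONR:}\quad\lambda\,\mathbf E\,\nabla_\theta\big[u^\top\nabla f(x)\,v\big],\qquad\qquad \text{AT:}\quad\frac\lambda\epsilon\,\mathbf E\,\nabla_\theta\big[u^\top(f(x+\epsilon v)-f(x))\big].$$
In each case $(u,v)$ is a measurable choice of maximizer of the bracket over $\|u\|_{q^*},\|v\|_p\le1$, held fixed during differentiation. We take $\epsilon<1/(2\sqrt n)$. Derivatives are computed for each $x$ by backpropagation, with $\phi'=\mathbf 1_{(0,\infty)}$ and $\phi''=0$.

These are the two methods compared in Theorem 1 of [1], with the inner problems solved exactly. We write $f_k$ for the predictor after $k$ steps.

**Kernels.** Let $\kappa(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi$. The Gaussian process kernel $\Sigma_l$ and the neural tangent kernel $\Theta_l$ are the functions of $t=x\cdot x'$ given by
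$$\Sigma_0=\Theta_0=t,\qquad \Sigma_l=\kappa(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\kappa'(\Sigma_{l-1})\,\Theta_{l-1}.\tag{1}$$
We write $\Theta$ and $S$ for the integral operators on $L^2$ with kernels $\Theta_L$ and $(L+1)\Sigma_L$.

**Order of limits.** We run $K$ steps with $\eta=K^{-1/2}$ and write $\operatorname{avg}$ for the average over $0\le k<K$. First $m_1,\dots,m_L\to\infty$ one after another, as in [10]. Then $K\to\infty$, and last, where indicated, $\epsilon\to0$.

The statement $X\to0$ means that the iterated upper limit of the (outer) probability of $|X|>\delta$ is zero for every $\delta>0$. The expectations in the updates may be replaced by fresh mini-batches whose size tends to infinity before the widths do.

## 4 Regularization Comes from Activation Pattern Changes

### 4.1 The Two-Kernel Law

Every update above has the form
$$\theta\leftarrow\theta-\int\nabla_\theta f(x)^\top\nu(dx)-\int\big\langle c(x),\nabla_\theta\nabla f(x)\big\rangle\,\mu(dx)$$
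for a vector measure $\nu$ and a matrix field $c$ with tangent rows. We call $(\nu,c)$ the *signal* of the step, and define
$$\mathcal K_L(\nu,c)(x')=\int\Theta_L(x\cdot x')\,\nu(dx)+(L+1)\int c(x)\,\nabla_x\Sigma_L(x\cdot x')\,\mu(dx).$$

**Lemma 1 (Two-kernel law).** *Fix $L\ge0$, $d$, $K$ and $M$. As the widths grow,*
$$\max_{k\le K}\Big\|f_k+\sum_{i<k}\mathcal K_L(\nu_i,c_i)\Big\|\to0$$
*in the following two cases, uniformly over the signals:*

*(a) in $C$, if $|\nu_i|(\mathbb S)\le M$ and $c_i=0$;*

*(b) in $C$ and in $H^1$, if $\nu_i=r_i\mu$ and $\|r_i\|_2,\|c_i\|_2\le M$.*

*The signals may therefore depend on the weights. Each step may also carry an error that vanishes before any width grows.*

The true gradient of a Jacobian penalty would act through $\nabla_x\Theta_L$. To see why another kernel appears, unroll (1) as
$$\Theta_L=\sum_{l=0}^L\Sigma_l\prod_{i=l}^{L-1}\kappa'(\Sigma_i).$$
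The factors $\kappa'$ come from activation patterns, which backpropagation does not differentiate. If only the first factor is differentiated, the chain rule turns each of the $L+1$ terms into $\nabla_x\Sigma_L$.

The delicate part of the lemma is convergence in $H^1$. Only a vanishing fraction of neurons switch at a given input during training, but their contribution to the Jacobian is of order one.

### 4.2 The Implicit Sobolev Norm

Let $\vartheta_j$, $\sigma_j$ and $\Lambda_j=j(j+n-2)$ be the eigenvalues of $\Theta$, $S$ and $-\Delta$ on spherical harmonics of degree $j$.

**Lemma 2 (Spectra).**

*(i) $\vartheta_j/\sigma_j\asymp1+\Lambda_j/n$, with constants depending only on $L$.*

*(ii) $\vartheta_j\asymp(1+j)^{-n}$ and $0\le\vartheta_j-\vartheta_{j+2}\le C\vartheta_{j+2}/(1+j)$, with constants depending on $n$ and $L$.*

Put $A=\Theta S^{-1}$. By (i),
$$\|f\|_A^2:=\langle f,Af\rangle\ \asymp\ \|f\|_2^2+\tfrac1n\|\nabla f\|_2^2 .$$
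For uniform inputs, Lemma 1 shows that ONR moves against the direction $S\,[A(f-y)+\lambda\,\partial R(f)]$. The mismatch of the two kernels replaces the squared loss by a Sobolev loss. In effect, the network is asked to fit the derivatives of the target, including those that the penalty was meant to remove.

### 4.3 What the Two Methods Learn

> **Theorem 1.** *Let $\lambda>0$ and $p,q\in[1,\infty]$.*
>
> ***(A) Adversarial training.*** *For every $\rho$ and $y$, as $\epsilon\to0$,*
> $$\operatorname{avg}\|f_k^{\rm AT}-f^*\|_2^2\to0,\qquad f^*=\operatorname*{argmin}_{f\in L^2}\ \tfrac12\mathbf E|f-y|^2+\lambda R(f).$$
>
> ***(B) Operator norm regularization.*** *Let $\rho=1$ and $y=y_0+y_1$, with $y_0$ piecewise constant and $y_1\in H^1$. Then*
> $$\operatorname{avg}\|f_k^{\rm ONR}-y_0-e^*\|_2^2\to0,\qquad e^*=\operatorname*{argmin}_{e\in H^1}\ \tfrac12\|e-y_1\|_A^2+\lambda R(e).$$
> *If $y$ is piecewise constant, ONR merges with standard training, Jacobians included:*
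> $$\operatorname{avg}\|f_k^{\rm ONR}-f_k^{\rm std}\|_{H^1}^2\to0\qquad\text{for every }\lambda .$$

The proof is in Section A.5.

**In summary**, AT performs total variation denoising of the labels, while ONR reproduces every jump in full. On a fixed network and batch, a small enough radius crosses no activation boundary, and one is in the setting of [1]. In part (A) the radius shrinks last, so each attack ball crosses unboundedly many boundaries. The two orders of limits produce different classifiers.

This is consistent with the experiments in [1]. Those authors also use a finite-difference form of the penalty, which they found more stable. That form evaluates the network at a perturbed input and therefore sees activation changes.

## 5 Consequences

### 5.1 Adversarial Robustness

For labels $\pm1$, the robust accuracy of $f$ is the probability that $y(x)f(x+\epsilon v)>0$ for all $\|v\|_p\le1$.

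**Corollary 1.** *Let $\rho=1$, $d=1$ and $\delta>0$. There is $\lambda_0>0$ such that, for every $\epsilon\le\lambda_0$, some piecewise constant labeling $y:\mathbb S\to\{\pm1\}$ has both of the following properties in the limit.*

- *AT with any $\lambda\in[\epsilon,\lambda_0]$ has average robust accuracy at least $1-\delta$.*
- *ONR with any $\lambda>0$ has average clean accuracy $1$ and average robust accuracy $0$.*

The labeling is a hemisphere with small mislabeled pockets. That fitting such pockets destroys robustness is a known idea [15]. The corollary shows that AT refuses to fit them, while no amount of ONR prevents it.

### 5.2 General Densities and Inexact Attacks

The failure of ONR does not depend on uniform inputs or on the accuracy of the power method.

**Theorem 2.** *Let $\rho$ be any positive Lipschitz density. Let ONR use arbitrary measurable directions with $\|u\|_{q^*},\|v\|_p\le1$. There are $C,\eta_0>0$, independent of $y$, $\lambda$ and $K$, such that for every $K$ and every step size $\eta\le\eta_0$, in the limit of infinite width,*
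$$\operatorname{avg}\|f_k^{\rm ONR}-f_k^{\rm std}\|_{H^1}^2\le C\lambda^2 .$$
*If $y$ is piecewise constant and $\eta=K^{-1/2}$, then for every $\lambda$ and every number $R_0<R(y)$,*
$$\operatorname{avg}R(f_k^{\rm ONR})\ge R_0$$
*with probability tending to one.*

The total variation $R(y)$ of a labeling can be arbitrarily large. In contrast, the limit of AT satisfies $R(f^*)\le\mathbf E|y|^2/(2\lambda)$, by comparison with $f=0$.

### 5.3 Spectral Properties

The squared penalty $\frac\lambda2\mathbf E\|\nabla f\|_F^2$ can be solved explicitly. For $d=1$ it is the data-dependent spectral norm regularizer of [1]. With uniform inputs, the minimizer of the penalized risk multiplies the degree-$j$ component of $y$ by $1/(1+\lambda\Lambda_j)$, which suppresses high frequencies.

**Proposition 1.** *For $\rho=1$, backpropagating the squared penalty converges in $L^2$ to the function with multipliers $1/(1+\lambda\omega_j)$, where $\omega_j=\Lambda_j\sigma_j/\vartheta_j$. For all $j\ge1$ we have $\omega_j\asymp n$, with constants depending only on $L$.*

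All nonzero frequencies are therefore damped by comparable factors, however large $\lambda$ is.

### 5.4 Finite Width

For one hidden layer, a form of this effect is exact and holds outside the kernel regime.

**Proposition 2.** *Let $\rho=1$ and $f(x)=\sum_ja_j\phi(w_j\cdot x)$, with any width and any weights $w_j\ne0$. In every direction orthogonal to $w_j$, the backpropagated $w_j$-gradient of $\mathbf E\|\nabla f\|_F^2$ equals the gradient of $(n-1)\mathbf E|f|^2$.*

Suppose that only the directions of the $w_j$ are trained, and put $s=1+\lambda(n-1)$. The penalized run is then identical to unpenalized training of the network $sf$ with step size $\eta/s$.

## 6 Conclusion

In wide ReLU networks, AT minimizes the operator norm regularized risk, and it does so because its attacks cross activation boundaries. Backpropagating the operator norm uses a different kernel and leaves the jumps of the labels intact.

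Apart from Proposition 2, our results concern sequential width limits in the kernel regime, with population or large-batch gradients. Lemma 1 does not depend on the loss, but its consequences use the squared loss. Theorem 1 describes long training and does not exclude smoothing by early stopping. Rates in the width and the case of deep feature learning remain open.

## Broader Impact

A backpropagated Jacobian penalty on a ReLU network should not be taken as evidence of robustness. Our results favor implementations that evaluate the network at perturbed inputs.

## Appendix

Sections A.1 and A.2 prove the two lemmas of Section 4. Section A.3 shows that standard training becomes flat away from class boundaries. Theorem 2 is proved in Section A.4, the main theorem in Section A.5, and the remaining statements in Section A.6.

### A.1 Kernel Spectra

*Proof of Lemma 2.* Write $F\preceq G$ if every Taylor coefficient of $F$ at zero is at most that of $G$. Write $F\asymp G$ if this holds in both directions up to constants. Each $(x\cdot x')^i$ is a positive semidefinite kernel, so these relations pass to eigenvalues with the same constants.

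Let $G(t)=\sum_i(1+i)^{-3/2}t^i$. Chen and Xu [16] prove that the $i$-th Taylor coefficient of $\Theta_l$ is $O(i^{-3/2})$, so $\Theta_l\preceq C_lG$. The coefficients of $\kappa$ are nonnegative, and (1) gives $\Theta_l\succeq\Sigma_l$ and $\Theta_l\succeq t\Sigma_l'$. The coefficients of $\Sigma_l$ are therefore $O((1+i)^{-5/2})$. In particular, for every $l$,
$$|\Sigma_l'(t)|\le C,\qquad|\Theta_l'(t)|+|\Sigma_l''(t)|\le C(1-t^2)^{-1/2}.\tag{2}$$

For the lower bounds, note that $\kappa=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\cdots$ and $\kappa''=1/(\pi\sqrt{1-t^2})$. The even coefficients of $\kappa$ thus have order $(1+i)^{-5/2}$. Since $\Sigma_2\succeq\kappa/2+\kappa^2/(2\pi)$, all coefficients of $\Sigma_2$ have at least this order. The same holds for $\Sigma_L$, because $\Sigma_{l+1}\succeq\Sigma_l/2$. Hence
$$\Sigma_L\asymp\sum_i(1+i)^{-5/2}t^i,\qquad\Theta_L\asymp G,$$
with constants depending only on $L$.

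**(i)** Put $b_0=b_1=0$ and $b_i=i^{-1/2}$ for $i\ge2$. Let $F=\sum F_it^i$, with $F_0=F_1=1$ and $F_i=b_i/(i(i-1))$ for $i\ge2$. Then $F\asymp\Sigma_L$. The spherical Laplacian acts by $\Delta F=(1-t^2)F''-(n-1)tF'$, so the $i$-th coefficient of $(1-\Delta/n)F$ is
$$F_i+\tfrac{n-1}n\,iF_i+\tfrac1n(b_i-b_{i+2}).$$
For $i\ge2$ we have $0\le b_i-b_{i+2}\le i^{-3/2}$. For $i=0,1$ the coefficient lies in $[\frac12,2]$. Thus $(1-\Delta/n)F\asymp G$ with absolute constants, which proves (i).

**(ii)** We have $G\asymp2-\sqrt{1-t}$. For $j\ge1$, the eigenvalues of this classical kernel are proportional to $\Gamma(j-\frac12)/\Gamma(j+n-\frac12)$. This gives $\vartheta_j\asymp(1+j)^{-n}$, as in [17]. By (i), $\sigma_j\asymp(1+j)^{-n-2}$.

Let $P_j$ be the Gegenbauer polynomials with $P_j(1)=1$, and let $w\propto(1-t^2)^{(n-3)/2}$ be the density of $x\cdot x'$. The degree-$j$ eigenvalue of a kernel $V$ is $\int VP_jw$, and
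$$\big((1-t^2)wP_j'\big)'=-\Lambda_jwP_j,\qquad(1-t^2)P_j'=\frac{\Lambda_j}{2j+n-2}(P_{j-1}-P_{j+1}).$$
Take $V=\int_0^t\Theta_L$. Integration by parts shows that its eigenvalue of degree $j+1$ is $(\vartheta_j-\vartheta_{j+2})/(2j+n)$. Since $0\preceq V\preceq C\Sigma_L$, this number lies in $[0,C\sigma_{j+1}]$. The claim follows. ∎

### A.2 The Two-Kernel Law

We use three facts.

1. By (2), the two kernels in $\mathcal K_l$ and their $x'$-gradients are bounded, and they are continuous off $x'=\pm x$. So $\mathcal K_l$ maps signals of bounded mass to bounded sets of Lipschitz functions. By dominated convergence and Arzelà–Ascoli, it maps $L^2$ compactly into $C^1$.
2. By (2), a centered Gaussian process $Z$ with covariance $\Sigma_l$ satisfies $\mathbb E|\nabla Z(x)-\nabla Z(x')|^2\le C|x-x'|$. By the theorems of Kolmogorov and Fernique, $Z$ is $C^1$ and $\|Z\|_{C^1}$ has Gaussian tails.
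3. Averages of i.i.d. random functions on a compact set converge uniformly in probability if the functions have an integrable envelope and are almost surely continuous at each fixed point [18, Lemma 2.4].

*Proof of Lemma 1.* We use induction on $L$, for all output dimensions at once. We prove simultaneously that the initial outputs converge in law, in $C\cap H^1$, to independent Gaussian processes with covariance $\Sigma_L$. For $L=0$ the network is linear and both statements are immediate.

For $L\ge1$, put $m=m_L$ and $h=\sqrt{2/m}$. Write the output after $k$ steps as
$$F^k=h\sum_{j=1}^ma_j^k\,\phi(z_j^k),\qquad a_j:=a_j^0\in\mathbb R^d,\qquad f_k=F^k-F^0 .$$
The lower widths grow while $m$ is fixed. By induction, we can couple $z^0$ with i.i.d. processes $Z_j$ of covariance $\Sigma_{L-1}$, independent of the $a_j$, so that $z_j^0-Z_j\to0$ in $C\cap H^1$. Composition with $\phi$ is continuous on this space, so also $\phi(z_j^0)-\phi(Z_j)\to0$.

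The statement about $F^0$ now follows from the central limit theorem in the Hilbert space $H^1$, together with its version in $C$ for processes with a square-integrable Lipschitz norm [19].

**Step 1: motion of one neuron.** The $j$-th output of the lower network receives the signal $h\,\phi'(z_j^k)\,(a_j^k)^\top(\nu_k,c_k)$, and
$$a_j^{k+1}-a_j^k=-h\Big[\int\phi(z_j^k)\,d\nu_k+\int c_k\nabla\phi(z_j^k)\,d\mu\Big].$$
Let $N_j=1+|a_j|+\|Z_j\|_{C^1}$. We work on an event, of probability tending to one, on which $\max_jN_j\le\log m$ and all errors from the coupling, the induction hypothesis and the steps are at most $h^2$. Norms of functions are those of $C$ in case (a) and of $C\cap H^1$ in case (b). Induction on $k$ gives
$$|a_j^k-a_j|+\|z_j^k-Z_j\|\le ChN_j .$$

Fix $\gamma\in(0,1)$ and put $I_j(x)=\mathbf 1\{|Z_j(x)|\le\gamma\}$. For large $m$ we have $|\phi'(z_j^k)-\phi'(Z_j)|\le I_j$. By Fact 3 and Cauchy–Schwarz, with probability tending to one,
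$$\sup_x\frac1m\sum_jN_j^4I_j(x)\le C\sqrt\gamma .\tag{3}$$
Let $\xi=(\nu,c)$ be the sum of the signals before step $k$, and let $\beta=\sum_{i<k}(|\nu_i|+|c_i|\mu)$. Define
$$\alpha_j=\int\phi(Z_j)\,d\nu+\int c\,\nabla\phi(Z_j)\,d\mu,\qquad U_j=a_j^\top\mathcal K_{L-1}\big(\phi'(Z_j)\xi\big),\qquad\tau_j=h+\int I_j\,d\beta .$$
Fact 1 then gives
$$|a_j^k-a_j+h\alpha_j|+\|z_j^k-Z_j+hU_j\|\le ChN_j\tau_j .\tag{4}$$
In case (b) we also have $\tau_j\le h+C\|I_j\|_2$.

**Step 2: convergence in $C$.** The function $\phi$ is linear between $Z_j(x')$ and $z_j^k(x')$ unless $I_j(x')=1$. By (3) and (4), uniformly on $\mathbb S$,
$$f_k=-\frac2m\sum_j\big[\alpha_j\phi(Z_j)+a_j\phi'(Z_j)U_j\big]+O(\sqrt\gamma).$$
The sum integrates $\nu$ and $c$ against empirical kernels in $(x,x')$, which converge uniformly by Fact 3. We have $\mathbb E\,a_ja_j^\top=I$ and
$$2\,\mathbb E\,\phi(Z(x))\phi(Z(x'))=\Sigma_L,\qquad2\,\mathbb E\,\phi'(Z(x))\phi'(Z(x'))=\kappa'(\Sigma_{L-1}).$$
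The limiting kernel for $\nu$ is therefore $\Sigma_L+\kappa'(\Sigma_{L-1})\Theta_{L-1}=\Theta_L$. The limiting kernel for $c$ is
$$\nabla_x\Sigma_L+L\,\kappa'(\Sigma_{L-1})\nabla_x\Sigma_{L-1}=(L+1)\nabla_x\Sigma_L .$$
As $\gamma$ is arbitrary, this proves convergence in $C$.

**Step 3: reduction to compactness.** Consider case (b). It suffices to prove the following: for each $\delta>0$ there is a deterministic compact subset of $L^2$ such that, with probability tending to one, every possible $\nabla f_k$ is within $\delta$ of it.

Indeed, the fields $\nabla\mathcal K_L\xi$ lie in a compact set by Fact 1. All fields $\nabla(f_k+\mathcal K_L\xi)$ are then within $2\delta$ of one finite-dimensional space of smooth fields. Their projections onto that space tend to zero, by Step 2 and integration by parts.

Differentiating $F^k$ and using (3) and (4), we obtain, up to an $L^2$ error $O(\gamma^{1/4})$,
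$$\nabla f_k=-\frac2m\sum_j\phi'(Z_j)\big[\alpha_j\nabla Z_j+a_j\nabla U_j\big]+\Psi,\qquad\Psi=h\sum_ja_j\big[\phi'(z_j^k)-\phi'(Z_j)\big]\nabla Z_j .$$
The first sum is an average of i.i.d. compact operators with integrable norm, applied to $\xi$. By the law of large numbers in the separable space of compact operators, it converges in operator norm to a compact operator. It remains to treat $\Psi$, the contribution of the switched neurons.

**Step 4: the switched neurons.** Let $\Pi_D$ project onto the first $D$ elements of an orthonormal basis of the $L^2$ signals. Choose $\xi'$ within $\gamma$ of $\Pi_D\xi$ from a fixed finite net, and let $U_j'$ be $U_j$ with $\xi'$ in place of $\xi$. Define the bounded functional
$$\omega(Z)=\big\|\mathcal K_{L-1}\,\phi'(Z)\,(I-\Pi_D)\big\|_{L^2\to C}+\mu\{|Z|\le\gamma\}^{1/2}+\gamma .$$
By (4), $\|z_j^k-Z_j+hU_j'\|_\infty\le ChN_j\omega(Z_j)$. Hence $|\Psi-\Psi'|\le B$ pointwise, where
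$$\Psi'=h\sum_ja_j\big[\phi'(Z_j-hU_j')-\phi'(Z_j)\big]\nabla Z_j,$$
$$B=h\sum_jN_j^2\,\mathbf 1\big\{|Z_j-hU_j'|\le ChN_j\omega(Z_j)\big\}.$$
For each of the finitely many $\xi'$, both are sums of i.i.d. terms. A term vanishes at $x$ unless $|Z_j(x)|\le ChN_j$. Since $mh^2=2$, both variances at $x$ are at most
$$2\,\mathbb E\big[N_1^4\,\mathbf 1\{|Z_1(x)|\le ChN_1\}\big],$$
which tends to zero uniformly in $x$. It is therefore enough to study the means.

Fix $x$, drop the index $j$, and write
$$Z(x')=Z^\circ(x')+Z(x)\,\Sigma_{L-1}(x\cdot x').$$
Here $Z^\circ$ is independent of the standard Gaussian $Z(x)$. The variance of $Z^\circ(x')$ is positive for $x'\ne\pm x$, so the zero set of $Z^\circ$ is almost surely null. Hence, in the uniform norm, $U'$ is continuous and $\omega$ is upper semicontinuous at $Z^\circ$.

Substitute $Z(x)=hs$. With $\varphi$ the Gaussian density,
$$\mathbb E\Psi'(x)=2\int\mathbb E\Big[a\big(\phi'(s-U'(x))-\phi'(s)\big)\nabla Z(x)\ \Big|\ Z(x)=hs\Big]\varphi(hs)\,ds .$$
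Put $N^\circ=1+|a|+\|Z^\circ\|_{C^1}$. We have $N\le N^\circ+Ch|s|$. For small $h$, the integrand is therefore supported on $|s|\le CN^\circ$ and bounded by $C(N^\circ)^2$. By dominated convergence, $\mathbb E\Psi'(x)$ converges for each $x$. It is also uniformly bounded, so $\Psi'$ converges in $L^2$ to a deterministic field that depends only on $\xi'$.

The same substitution shows that $\mathbb EB(x)$ is uniformly bounded. The reverse Fatou lemma gives
$$\limsup_{m\to\infty}\mathbb EB(x)\le C\,\mathbb E\big[(N^\circ)^3\omega(Z^\circ)\big].$$
As $D\to\infty$ and $\gamma\to0$, we have $\omega(Z^\circ)\to0$ almost surely, because $\mathcal K_{L-1}$ is compact and the zero set is null. By dominated convergence, $\|B\|_2$ can be made arbitrarily small. Thus $\Psi$ is arbitrarily close to a finite deterministic set, which is what Step 3 required. ∎

### A.3 Localization Lemma

For $\rho=1$, the infinite-width limit of standard training is $M_ky$, where $M_k=I-(I-\eta\Theta)^k$.

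**Lemma 3.** *Let $y_0$ be piecewise constant with exceptional set $\Gamma$. Let $\Omega$ be compact and disjoint from $\Gamma\cup-\Gamma$. For $\eta\|\Theta\|\le1$, the norm $\|\nabla M_ky_0\|_{L^2(\Omega)}$ is bounded uniformly in $\eta$ and $k$, and it tends to zero as $\eta k\to\infty$.*

*Proof.* Let $M(j)=1-(1-\eta\vartheta_j)^k$. By Lemma 2(ii) and the bound $ks(1-s)^{k-1}\le1$ on $[0,1]$,
$$|M(j)-M(j+2)|\le k\eta(\vartheta_j-\vartheta_{j+2})(1-\eta\vartheta_{j+2})^{k-1}\le\frac C{1+j}.$$
Take a smooth even function $\chi$ that equals one near $\Omega$ and zero near $\Gamma\cup-\Gamma$. Expand it as $\chi=\sum_b\chi_b$ in harmonics of even degree $b$. The norms $\|\chi_b\|_\infty$ decay faster than any power of $b$.

Multiplication by $\chi_b$ sends degree $j$ to degrees $j+a$, with $a$ even and $|a|\le b$. For fixed $a$, the corresponding blocks of the commutator $\chi_bM_k-M_k\chi_b$ have orthogonal domains and orthogonal ranges. Their sum has $L^2\to H^1$ norm at most
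$$C\|\chi_b\|_\infty\sup_j\,(1+j+a)\,|M(j)-M(j+a)|\le C(1+b)^2\|\chi_b\|_\infty .$$
Summing over $a$ and $b$ shows that $\chi M_k-M_k\chi$ is uniformly bounded from $L^2$ to $H^1$.

As $\eta k\to\infty$, we have $M_k\to I$ strongly on $H^1$. The commutator therefore tends to zero in $H^1$ on smooth functions, and by density on all of $L^2$. Since $\chi y_0$ is smooth, $\chi M_ky_0$ is bounded in $H^1$ and converges there to $\chi y_0$. The gradient of $\chi y_0$ vanishes on $\Omega$. ∎

### A.4 General Densities

For ONR, let $c_k(x)=uv^\top(I-xx^\top)$ be formed from the directions used by the network at step $k$. These fields are uniformly bounded, and $\langle c_k(x),J\rangle\le\|J\|_{p,q}$ for every $J$ with tangent rows. With $\nabla^*=-\operatorname{div}$, define $g_0=0$ and
$$g_{k+1}=g_k-\eta\big[\Theta\big(\rho(g_k-y)\big)+\lambda S\nabla^*(\rho c_k)\big].\tag{5}$$
Lemma 1(b) and induction on $k$ give
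$$\max_{k\le K}\|f_k^{\rm ONR}-g_k\|_{H^1}\to0\quad\text{as the widths grow.}\tag{6}$$
The same holds for standard training and the sequence $g_k^{\rm std}$ defined by $\lambda=0$.

*Proof of Theorem 2.* The operator $T=\Theta\rho$ is compact, self-adjoint, positive and injective on $L^2(\rho)$. By Lemma 2(ii),
$$\|T^{-1/2}f\|^2_{L^2(\rho)}=\langle f,\Theta^{-1}f\rangle\asymp\|f\|^2_{H^{n/2}}.$$
Interpolating with $L^2$ gives $\|f\|_{H^1}\asymp\|T^{-1/n}f\|_{L^2(\rho)}$.

The difference $\delta_k=g_k-g_k^{\rm std}$ satisfies
$$\delta_{k+1}=(I-\eta T)\delta_k+\eta Tb_k,\qquad b_k=-\lambda\rho^{-1}A^{-1}\nabla^*(\rho c_k).$$
By Lemma 2(i), $A^{-1}$ gains two derivatives, so $\|b_k\|_{H^1}\le C\lambda$.

Let $\eta\le\eta_0=1/\|T\|$. On an eigenspace of $T$ with eigenvalue $\tau$, the sequence $\delta_k$ is a shifted convolution of $b_k$ with the weights $\eta\tau(1-\eta\tau)^i$, which sum to one. Apply Young's inequality on each eigenspace and sum with weights $\tau^{-2/n}$. This gives
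$$\operatorname{avg}\|\delta_k\|_{H^1}^2\le C\operatorname{avg}\|b_k\|_{H^1}^2\le C\lambda^2,\tag{7}$$
and the first claim follows from (6).

For the second claim, convexity gives
$$\operatorname{avg}R(g_k)\ge R\big(\operatorname{avg}g_k^{\rm std}+\operatorname{avg}\delta_k\big).$$
As $K\to\infty$, the first summand tends to $y$ in $L^2$, because $T$ is injective. The second stays in a fixed ball of $H^1$, which is compact in $L^2$. By lower semicontinuity, the lower limit is at least $\inf_{e\in H^1}R(y+e)$, uniformly in the choice of the $c_k$.

If $y$ has bounded variation, then $Dy$ is concentrated on a null set while $De$ is absolutely continuous, so $R(y+e)=R(y)+R(e)$. Otherwise $R(y+e)=\infty$. In both cases the infimum is at least $R(y)$. We conclude by (6). ∎

### A.5 Proof of Main Theorem

Both parts use an elementary inequality. If $e_0=0$ and $e_{k+1}=e_k-\eta w_k$ in a Hilbert space, then expanding $\|e_{k+1}-g\|^2$ and summing gives, for every $g$,
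$$\operatorname{avg}\langle w_k,e_k-g\rangle\le\frac{\|g\|^2}{2\eta K}+\frac\eta2\operatorname{avg}\|w_k\|^2 .\tag{8}$$
The minimizers $f^*$ and $e^*$ exist and are unique, since their objectives are lower semicontinuous and strongly convex.

**Part (B).** Let $g_k$ be given by (5) and put $e_k=g_k-M_ky_0$. Then $e_{k+1}=e_k-\eta w_k$ with
$$w_k=\Theta(e_k-y_1)+\lambda S\nabla^*c_k .$$
Since $e_k=\delta_k+M_ky_1$, inequality (7) gives $\operatorname{avg}\|e_k\|_{H^1}^2\le C$, uniformly for large $K$.

We use the inner product $\langle f,g\rangle_S=\langle f,S^{-1}g\rangle$. By Lemma 2, the sequences $\vartheta_j^2/\sigma_j$ and $\sigma_j\Lambda_j$ are bounded. Hence $\|w_k\|_S\le C(1+\|e_k\|_2)$.

Let $\mathcal E(e)=\frac12\|e-y_1\|_A^2+\lambda R(e)$, and let $\zeta_k=R(e_k)-\langle c_k,\nabla e_k\rangle$. For every polynomial $g$,
$$\langle w_k,e_k-g\rangle_S=\langle e_k-y_1,e_k-g\rangle_A+\lambda\langle c_k,\nabla e_k-\nabla g\rangle\ \ge\ \mathcal E(e_k)-\mathcal E(g)-\lambda\zeta_k .$$
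By (8),
$$\operatorname{avg}\mathcal E(e_k)\le\mathcal E(g)+\lambda\operatorname{avg}\zeta_k+O(K^{-1/2}).\tag{9}$$

We now show that $\operatorname{avg}\zeta_k\to0$. The function $J\mapsto\|J\|_{p,q}-\langle c_k(x),J\rangle$ is Lipschitz. It vanishes at $J=\nabla f_k^{\rm ONR}(x)$, because $(u,v)$ is a maximizer, and it vanishes at $J=0$. Take $\Omega$ as in Lemma 3. Using the first zero on $\Omega$ and the second on its complement, we get
$$\zeta_k\le C\Big(\|\nabla(f_k^{\rm ONR}-g_k)\|_2+\|\nabla M_ky_0\|_{L^2(\Omega)}+\mu(\mathbb S\setminus\Omega)^{1/2}\|\nabla e_k\|_2\Big).$$
The average of the first term tends to zero by (6). The average of the second tends to zero by Lemma 3, since $\eta K\to\infty$. The average of the third can be made arbitrarily small, because $\Gamma\cup-\Gamma$ is closed and null.

Polynomials are dense in $H^1$, so (9) yields $\operatorname{avg}\mathcal E(e_k)\to\mathcal E(e^*)$. Strong convexity gives $\mathcal E(e)-\mathcal E(e^*)\ge\frac12\|e-e^*\|_A^2$. Together with (6), this shows
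$$\operatorname{avg}\|f_k^{\rm ONR}-M_ky_0-e^*\|_{H^1}^2\to0 .$$
The first claim follows because $\operatorname{avg}\|M_ky_0-y_0\|_2^2\to0$. If $y_1=0$, then $e^*=0$ and $M_ky_0=g_k^{\rm std}$, which gives the second claim.

**Part (A).** For continuous $f$, put
$$R_\epsilon(f)=\frac1\epsilon\,\mathbf E\max_{\|v\|_p\le1}\|f(x+\epsilon v)-f(x)\|_q,\qquad\mathcal F_\epsilon(f)=\tfrac12\mathbf E|f-y|^2+\lambda R_\epsilon(f).$$
Let $\mathcal F_0$ be the objective that defines $f^*$.

*Fixed radius.* The attack at step $k$ defines a vector measure $\pi_k$, of mass at most $C/\epsilon$, by
$$\int g\cdot d\pi_k=\epsilon^{-1}\,\mathbf E\,u^\top\big(g(x+\epsilon v)-g(x)\big).$$
This integral is at most $R_\epsilon(g)$, with equality for $g=f_k^{\rm AT}$. Define $\tilde g_0=0$ and $\tilde g_{k+1}=\tilde g_k-\eta w_k$, where now
$$w_k=\mathcal K_L\big(\rho(\tilde g_k-y)\mu+\lambda\pi_k,\ 0\big).$$
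By Lemma 1(a) and induction on $k$, we have $\|f_k^{\rm AT}-\tilde g_k\|_\infty\to0$.

In the reproducing kernel Hilbert space of $\Theta_L$, for every polynomial $g$,
$$\langle w_k,\tilde g_k-g\rangle\ge\mathcal F_\epsilon(\tilde g_k)-\mathcal F_\epsilon(g)-C_\epsilon\|f_k^{\rm AT}-\tilde g_k\|_\infty,\qquad\|w_k\|^2\le C_\epsilon\big(1+\mathcal F_\epsilon(\tilde g_k)\big).$$
Insert these bounds in (8), and absorb the term $C_\epsilon\eta\operatorname{avg}\mathcal F_\epsilon(\tilde g_k)$ on the left. Since polynomials are dense in $C$,
$$\operatorname{avg}\mathcal F_\epsilon(f_k^{\rm AT})\to\inf\mathcal F_\epsilon .\tag{10}$$

*Shrinking radius.* For smooth $g$ we have $R_\epsilon(g)\to R(g)$. By the definition of $R$ as an envelope, $\limsup_{\epsilon\to0}\inf\mathcal F_\epsilon\le\mathcal F_0(f^*)$.

For the converse bound, let $\psi_r$ be a smooth probability density on $SO(n)$ supported within distance $r$ of the identity. Put $f^r(x)=\int f(Qx)\psi_r(Q)\,dQ$, so that $\|f^r\|_{C^2}\le C_r\|f\|_2$. On the support of $\psi_r$ we have $\|Qv\|_p\le(1+Cr)\|v\|_p$ and $\rho(x)\le(1+Cr)\rho(Qx)$. Taylor's formula and Jensen's inequality give
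$$R(f^r)\le(1+Cr)R_\epsilon(f)+C_r\,\epsilon\,\|f\|_2 .$$
Suppose continuous functions $f_\epsilon$ converge weakly to $f$ in $L^2$. The functional $R$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Letting $\epsilon\to0$ and then $r\to0$ gives
$$R(f)\le\liminf_{\epsilon\to0}R_\epsilon(f_\epsilon).\tag{11}$$

Now take any sequence of runs with $\epsilon\to0$ and $\limsup\operatorname{avg}\mathcal F_\epsilon(f_k)\le\mathcal F_0(f^*)$. With $\bar f=\operatorname{avg}f_k$, convexity gives
$$\tfrac12\mathbf E|\bar f-y|^2+\lambda R_\epsilon(\bar f)+\tfrac12\operatorname{avg}\mathbf E|f_k-\bar f|^2\le\operatorname{avg}\mathcal F_\epsilon(f_k).$$
So $\bar f$ is bounded in $L^2$. By (11), each of its weak limit points minimizes $\mathcal F_0$ and therefore equals $f^*$.

The lower limits of the first two terms are at least their counterparts in $\mathcal F_0(f^*)$. It follows that the third term tends to zero and that $\mathbf E|\bar f-y|^2\to\mathbf E|f^*-y|^2$. Hence $\bar f\to f^*$ strongly, and $\operatorname{avg}\|f_k-f^*\|_2^2\to0$. Together with (10), this proves part (A). ∎

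### A.6 Remaining Proofs

*Proof of Corollary 1.* Choose a smooth $g$ with $\|g-\operatorname{sign}x_1\|_2^2\le\delta/32$. There is $C_g$ such that $R_\epsilon(g)\le C_g$ for all admissible $\epsilon$. Choose $\lambda_0<1/(2\sqrt n)$ with $\lambda_0C_g\le\delta/32$.

Given $\epsilon\le\lambda_0$, choose finitely many disjoint labeled caps of total measure at most $\delta/128$, such that every ball of Euclidean radius $\epsilon/\sqrt n$ centered on $\mathbb S$ contains a cap of each label. Outside these caps, let $y=\operatorname{sign}x_1$. Then $\mathcal F_\epsilon(g)\le3\delta/32$ for all $\lambda\le\lambda_0$.

A robust error at $x$ requires either $|f(x)-y(x)|\ge\frac12$ or an attack that changes $f$ by at least $\frac12$. By Markov's inequality, for $\lambda\ge\epsilon$ the robust error is at most
$$4\|f-y\|_2^2+2\epsilon R_\epsilon(f)\le8\mathcal F_\epsilon(f).$$
The claim for AT now follows from (10).

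For ONR, Theorem 1(B) gives $\operatorname{avg}\|f_k-y\|_2^2\to0$, so the average clean accuracy tends to one. If $\|f_k-y\|_2^2$ is smaller than the measure of every cap, then $f_k$ has the sign of the label somewhere in each cap. Since $\|x'-x\|_p\le\sqrt n\,|x'-x|$, it then takes both signs in every attack ball, and its robust accuracy is zero. This applies to all but a vanishing fraction of the iterates. ∎

*Proof of Proposition 1.* The Jacobian signal at step $k$ is $\eta\lambda\nabla f_k$. By Lemma 1(b) and induction on $k$, it stays bounded in $L^2$, and $f_k$ converges in $H^1$ to the solution of
$$g_{k+1}=g_k-\eta\big[\Theta(g_k-y)+\lambda S(-\Delta)g_k\big],\qquad g_0=0 .$$
The multiplier of $g_k$ at degree $j$ is
$$\frac{1-\big(1-\eta\vartheta_j(1+\lambda\omega_j)\big)^k}{1+\lambda\omega_j}.$$
Since $\Lambda_j\ge n-1$ for $j\ge1$, Lemma 2(i) gives $\omega_j\asymp\Lambda_j/(1+\Lambda_j/n)\asymp n$. For small $\eta$, the multipliers are bounded by one and converge to $1/(1+\lambda\omega_j)$ as $\eta k\to\infty$. ∎

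*Proof of Proposition 2.* Let $e\perp w_j$ and $g=a_j^\top f$. The vector field $X(x)=e-(e\cdot x)x$ has spherical divergence $-(n-1)\,e\cdot x$. It is tangent to the boundary of the hemisphere $\{w_j\cdot x>0\}$, so integration by parts over this hemisphere produces no boundary term:
$$\mathbf E\big[\phi'(w_j\cdot x)\,\nabla g\cdot X\big]=(n-1)\,\mathbf E\big[\phi'(w_j\cdot x)\,g(x)\,e\cdot x\big].$$
The left side is the backpropagated derivative of $\frac12\mathbf E\|\nabla f\|_F^2$ in the direction $e$. The right side is the derivative of $\frac{n-1}2\mathbf E|f|^2$ in the same direction. ∎
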